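# Mesh Refinement Freezes Contact Timing: A Sharp Consistency Threshold for Contact-Implicit Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for contact-implicit trajectory optimization (CITO) certify stationary points of a problem posed on a time grid. We ask whether those points approach stationary points of the mechanical problem as the grid is refined.

For rigid frictional contact they need not. The outcome of an impact can depend, at order one, on where the impact falls inside a timestep. For the standard implicit scheme this happens whenever the impact turns the slip. We prove that every motion that is strictly optimal for its own impact times is then a limit of discrete local minimizers, however poor those times are. Moving an impact by one step requires climbing a cost barrier that does not shrink with the step.

For bouncing motions under penalty contact we find the exact condition for consistency. Let $\delta$ be the timestep, $\tau$ the contact duration, and $p$ the exponent with which force grows with penetration. For nondegenerate problems, gradients converge to those of the rigid problem if and only if $\delta=o(\tau^{1+1/p})$, whatever the order of the Runge–Kutta method. When $\tau^{1+1/p}\ll\delta\ll\tau$, the simulation converges but contact timing is again frozen.

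## 1. Introduction

CITO is attractive because the optimizer, rather than the user, decides when contacts occur [2]. Pan, Wang and Zhu [1] proved that a safeguarded SQP method reaches an approximately stationary trajectory without an assumed constraint qualification. They replace hard contact by a barrier, shrink the timestep until inertia dominates, and transfer the resulting certificate to the rigid time-stepping problem. Their bounds hold for a fixed barrier, and they leave the stiff limit open.

The stiff, fine-grid limit is the one that matters physically. A certificate is informative about the robot only if discrete stationary points approach true ones in that limit.

**Main Result:** This property is decided by the ratio of timestep to stiffness, and accurate simulation does not imply it. Outside one regime, the optimizer loses the ability to choose impact times. Table 1 summarizes the regimes.

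| Timestep | Barrier width $\epsilon$ in [1] | Simulated impacts | Local minimizers |
|---|---|---|---|
| $\delta\ll\tau^{1+1/p}$ | $\epsilon\gg\delta^{3/5}$ | converge | limits are stationary |
| $\tau^{1+1/p}\ll\delta\ll\tau$ | $\delta^{4/5}\ll\epsilon\ll\delta^{3/5}$ | converge | timing frozen |
| $\delta\gg\tau$, or rigid | $\epsilon\ll\delta^{4/5}$ | depend on the grid | timing frozen, barriers of order one |

*Table 1. The three regimes, under the hypotheses of Theorems 1 and 2.*

Our contributions are:

(a) a freezing theorem for rigid time-stepping, with arbitrary actuation, task constraints and contact behavior away from the impacts considered;

(b) a consistency theorem, with a rate, for penalty transcriptions that use no event detection;

(c) a matching converse, including at least $c\,\delta^{-K}$ local minimizers for $K$ impacts.

The analysis has three ingredients. The **Grid Phase** of an impact survives the limit $\delta\to0$ as a hidden variable. A **Ripple Expansion** computes its leading effect under penalty contact. A **Trapping** argument then turns unfavorable phases into walls that descent cannot cross.

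## 2. Related Work

### 2.1 Time-Stepping and Impact Models

The implicit scheme is due to Stewart and Trinkle [3]. Friction driven by the previous normal load is used in [1], and a related lagging appears in [4]. The dependence of *simultaneous* impacts on their ordering is well known [5]. Our mechanism needs only one contact. The rotation of slip during an impact, and the energetic impact law of Section 5, are classical [6, 7].

### 2.2 Sensitivities Through Contact

The closest theory is that of Stewart and Anitescu [8]. For differential equations with a discontinuous right-hand side, they showed that differentiating a simulation gives errors of order one. They also showed that smoothing repairs this when the step is small relative to the smoothing width. Nurkanović, Albrecht and Diehl [9] exhibited the resulting artificial local minima. In these works the state is continuous. We show that for impacts the analogous condition $\delta=o(\tau)$ is insufficient.

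Incorrect or erratic gradients through impacts are documented in [10, 11, 12] and surveyed in [13]. Paulus et al. [14] observe oscillating gradient errors in penalty simulators and reduce them by adaptive integration. Time-freezing [15] and switch detection [16] avoid the problem by reformulating the dynamics or moving the grid. To our knowledge, neither the nonvanishing barrier nor the threshold proved here has appeared before.

### 2.3 Analytical Tools

The trapping argument adapts the construction of local minimizers from Γ-limits by Kohn and Sternberg [17]. Pinning by oscillating energies is treated in [18]. We use modified equations [19] and the view of discretization as rapid forcing [20].

## 3. Problem Definition

The configuration is $\theta\in\mathbb R^n$, with mass matrix $M(\theta)\succ0$. Each of finitely many contacts has a gap $h_j$, a tangent Jacobian $C_j$ with one or two rows, and a friction coefficient $\mu_j>0$. These data are smooth, and we drop $j$ when discussing one contact.

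The grid is $t_i=i\delta$ on $[0,H]$. The **phase** of a time $T$ is $s=-T/\delta \bmod 1$, the fraction of the step that remains after $T$.

**Rigid time-stepping.** With contact impulses $(\lambda_i,q_i)$ and other forces $f_i$, the scheme is

$$\theta_i=\theta_{i-1}+\delta v_i,\qquad M(\theta_{i-1})(v_i-v_{i-1})=\delta f_i+\sum_j\big[\nabla h_j(\theta_i)\lambda_i^j+C_j(\theta_{i-1})^Tq_i^j\big],\tag{1}$$

where at each contact

$$\begin{gathered}\lambda_i\ge0,\qquad h(\theta_i)\ge-\eta\delta,\qquad \lambda_i>0\Rightarrow h(\theta_i)\le\eta\delta,\\ \|q_i\|\le\mu\lambda_{i-\ell},\qquad q_i\cdot Cv_i\le-\mu\lambda_{i-\ell}\,(\|Cv_i\|-\eta).\end{gathered}\tag{2}$$

The lag $\ell=0$ gives the implicit scheme with the exact Coulomb cone, and $\ell=1$ gives the scheme of [1]. Exact complementarity is $\eta=0$. We allow any $\eta\to0$.

**Assumption 1.** The discrete problem minimizes a continuous cost $J_\delta$ over a nonempty compact set $X_\delta$ of trajectories, including controls and impulses, that satisfy (1)–(2). The quantities $\theta_i,v_i,f_i,\lambda_i,J_\delta$ are bounded uniformly in $\delta$.

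**Penalty contact.** Let $x=(\theta,v,t,u)$, where $u$ is a vector of control or design parameters. A running cost can be appended as another component. The dynamics are

$$\dot x=f_0(x)+\tau^{-1}\sum_j\varphi(-h_j/\tau)\,b_j(x),\qquad \varphi(y)=\max(y,0)^p\,\psi(y).\tag{3}$$

Here $f_0$ is the smooth contact-free field. The smooth field $b_j$ acts only on $v$ and includes friction and any contact damping. The exponent $p\ge1$ is an integer, and $\psi$ is smooth and positive with $\int_0^\infty\varphi=\infty$. We allow $\psi$ to vary with $\tau$ if it converges, with all derivatives on compact sets, to such a function.

The integrator is any consistent Runge–Kutta method with nodes in $[0,1]$, or the implicit Euler method with lagged friction of [1]. Implicit equations are solved on the branch near the current state. We write

$$\rho=\delta/\tau,\qquad a=\rho^{p+1},\qquad \chi=a/\delta=\delta^p/\tau^{p+1}.$$

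### 3.1 Statement of Main Result

> **Theorem 1 (informal).** Under rigid time-stepping, suppose a motion has impacts whose outcomes depend on their phases, and is strictly optimal among nearby motions with the same impact times. Then it is a limit of discrete local minimizers. Shifting one of these impacts by a step requires a cost increase bounded away from zero.

> **Theorem 2 (informal).** Under penalty contact with $\delta\ll\tau$, gradients of a nondegenerate bouncing problem converge if and only if $\chi\to0$. If $\chi\to\infty$, optimality for fixed impact times again suffices to be a limit of local minimizers.

### 3.2 Proof Architecture and Paper Outline

Both freezing results divide the search space into cells, in each of which every impact time ranges over one timestep. We place the cell walls at unfavorable phases and show that the minimizer over a cell is interior. Section 4 finds these phases by magnifying a rigid impact. Section 5 finds them from the ripple expansion. The proofs are in Appendices A and B.

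## 4. Grid Phase: Rigid Time-Stepping

Interpolate the $\theta_i$ linearly, and measure distances between paths in the uniform norm. By compactness of Γ-convergence [21, Theorem 8.5], every sequence $\delta\to0$ has a subsequence, now fixed, that admits a lower semicontinuous **limit cost** $J_0$ with two properties:

- If the paths of $Z_\delta\in X_\delta$ converge to $\theta$, even along a further subsequence, then $\liminf J_\delta(Z_\delta)\ge J_0(\theta)$.
- If $J_0(\theta)<\infty$, there are $Z_\delta\in X_\delta$ with paths converging to $\theta$ and $J_\delta(Z_\delta)\to J_0(\theta)$.

The **limit motions** are the paths with $J_0<\infty$. They form a compact set.

### 4.1 The Inner Problem

A limit motion $\theta^*$ has a **simple impact** at $T\in(0,H)$ if the following hold:

- Exactly one gap $h$ vanishes at $T$, and it is positive just before $T$.
- The incoming velocity $v^-$ has approach speed $w=-\nabla h\cdot v^->0$.
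- The matrix $G=[\nabla h^T;C]$ has full row rank, and $W=GM^{-1}G^T$ satisfies the no-jamming condition $\mu\|W_{nt}\|<W_{nn}$.

The labels $n$ and $t$ denote normal and tangential blocks.

For a phase $s\in[0,1)$, the **inner problem** starts from $g_0=(1-s)w$, $z_0=Gv^-$, $\lambda_0=0$, and reads

$$\begin{gathered}z_i=z_{i-1}+W(\lambda_i,q_i),\qquad g_i=g_{i-1}+z_i^n,\qquad 0\le\lambda_i\perp g_i\ge0,\\ \|q_i\|\le\mu\lambda_{i-\ell},\qquad q_i\cdot z_i^t=-\mu\lambda_{i-\ell}\|z_i^t\|.\end{gathered}\tag{4}$$

An **outcome** is the limit of $z_i$ along a solution.

We next define touchdown times near $\theta^*$. Fix a small $\sigma>0$, and a constant $\Lambda$ such that one step changes $h$ by at most $(\Lambda-1)\delta$. For a discrete trajectory $Z$, let $t_\times$ be the first time after $T-\sigma$ at which the linear interpolant of $h(\theta_i)$ equals $\Lambda\delta$. Set $T_\delta(Z)=t_\times+\Lambda\delta/w$. For a limit motion $\theta$, let $T(\theta)$ be the first zero of $h$ after $T-\sigma$.

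**Lemma 1.** Choose $\sigma$, then $r$, then $\delta$ sufficiently small.

(a) The function $T_\delta$ is continuous on the trajectories within distance $r$ of $\theta^*$. If such trajectories converge to $\theta$, then $T_\delta\to T(\theta)$, and $|T(\theta)-T|=O(\|\theta-\theta^*\|)$.

(b) Suppose that along a subsequence they converge to $\theta^*$ and the phases of $T_\delta$ converge to $s$ modulo 1. Then $\theta^*$ has an outgoing velocity $v^+$, and $Gv^+$ is an outcome of (4) for the phase $s$.

**Definition 1.** A simple impact is **sensitive** if there is a phase for which $Gv^+$ is not an outcome.

**Lemma 2.**

(a) For $\ell=0$, a simple impact is sensitive if its outgoing slip is nonzero and its incoming slip is not a nonnegative multiple of the outgoing slip.

(b) For $\ell=1$, it is sensitive if some phase has an outcome with positive normal velocity.

The proof of (a) gives a test on the incoming data. An impact that ends in slip is sensitive unless the incoming slip is zero or has a direction $e$ parallel to $W_{tn}-\mu W_{tt}e$. In three dimensions the latter is a trigonometric equation of degree at most two. It has at most four solutions, unless $W_{tn}=0$ and $W_{tt}$ is scalar. Slipping spatial impacts are therefore generically sensitive, for every positive friction coefficient in the no-jamming range.

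### 4.2 Frozen Timing

**Theorem 1.** Under Assumption 1, let the limit motion $\theta^*$ have sensitive impacts at $T_1,\dots,T_K$. Suppose $J_0(\theta)>J_0(\theta^*)$ for every other nearby limit motion with the same $K$ touchdown times. Then there are $\Delta>0$ and, for all small $\delta$, local minimizers $Z_\delta$ of $J_\delta$ on $X_\delta$ such that:

(a) their paths converge to $\theta^*$ and their costs converge to $J_0(\theta^*)$;

(b) along any continuous curve in $X_\delta$ that starts at $Z_\delta$ and satisfies $J_\delta\le J_\delta(Z_\delta)+\Delta$, each of the $K$ touchdown times changes by less than $\delta$.

The motion may also contain other impacts, sticking, or sustained contact. Strict optimality is automatic after an arbitrarily small random change of cost. Let $(e_m)$ be an orthonormal basis of $L^2([0,H];\mathbb R^n)$ and set

$$\xi(\theta)=\sum_m2^{-m}\gamma_m\langle\theta,e_m\rangle,$$

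where the $\gamma_m$ are independent and uniform on a small interval.

**Corollary 1.** Fix $K$ contacts and $K$ starting times. Suppose that in every limit motion each of these contacts is open at its starting time, and its next closure is a sensitive impact. Then, almost surely, every vector of closure times attained by a limit motion is a limit of the closure times of local minimizers of $J_\delta+\xi$.

In this setting local optimality places no restriction on contact timing in the limit.

### 4.3 An Explicit Example

Let $\theta$ consist of a height and a horizontal position. Take $\ell=1$, $\eta=0$, $\mu=1/2$, no applied force, and

$$M^{-1}=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad v_0=(-1,10),\qquad H=3.$$

The decision variable is the initial height $u\in[1,2]$, which is also the impact time.

The first normal impulse equals the phase $s$. Each normal impulse $\lambda$ produces, one step later, a friction impulse that adds $\lambda/4$ to the normal velocity. The rebound speed is therefore

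$$e(s)=\max\{\tfrac14(1-\tfrac54s),\ \tfrac54s-1\}.$$

It sweeps through $[0,1/4]$ whenever $u$ moves by $\delta$.

If the cost is the final height plus any continuous function of $u$, Theorem 1 makes every $u\in[1,2]$ a limit of local minimizers. Global optimization is also inconsistent. Minimizing the final height selects restitution $0$, while maximizing it selects $1/4$. No single impact law gives both answers.

## 5. Ripple Expansion: Penalty Contact

### 5.1 The Rigid Limit

Write $w(x)=-\nabla h\cdot v$. Given an incoming state $x^-$, let $X(P)$ solve $dX/dP=b(X)$ with $X(0)=x^-$. Let $P^*$ be the first positive zero of $P\mapsto\int_0^Pw(X)$. The **bounce map** is $S(x^-)=X(P^*)$. It does not depend on $\varphi$. The rigid motion follows $f_0$ and applies $S$ at each impact.

**Assumption 2.** The parameter $u$ ranges over a closed ball $U$, and the initial state is smooth in $u$. Along each rigid motion all gaps are positive except at $K$ times $0<T_1(u)<\dots<T_K(u)<H$. At each of these times exactly one gap vanishes and the bounce is defined. The values of $w$ before and after it satisfy $w_k^->0>w_k^+$.

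The rigid cost is $J(u)=O(x(H))$ with $O$ smooth. In this section $J_\delta(u)$ denotes the same cost on the discretization of (3).

Let $\partial_kJ$ and $\partial_kT_l$ be the derivatives obtained by displacing the state just after bounce $k$ along $b$. Let $t_k^{\rm in}(u)$ and $t_k^{\rm out}(u)$ be the zeros of the linearly interpolated discrete gap at that bounce, with phases $s_k^{\rm in}$ and $s_k^{\rm out}$.

**Lemma 3 (ripple expansion).** Under Assumption 2, let $\tau,\rho\to0$. There is a nonconstant, 1-periodic, Lipschitz function $\pi$, determined by $p$ and the integrator, with the following property. Put

$$r_k=\frac{\psi(0)}{|w_k^+|}\Big[(w_k^-)^{p+1}\pi(s_k^{\rm in})-(w_k^+)^{p+1}\pi(s_k^{\rm out})\Big].$$

Then, uniformly on $U$ and for $\bullet\in\{{\rm in},{\rm out}\}$,

$$J_\delta=\hat J+a\sum_kr_k\,\partial_kJ+o(a),\tag{5}$$

$$t_l^\bullet=\hat T_l^\bullet+a\sum_kr_k\,\partial_kT_l+o(a)+o(\delta),\tag{6}$$

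$$t_k^{\rm out}-t_k^{\rm in}=\tau D_k+o(\delta).\tag{7}$$

The smooth functions $\hat J$ and $\hat T_l^\bullet$ are within $O(\tau+\rho)$ of $J$ and $T_l$ in $C^2$. The $D_k$ are bounded in $C^1$, and the $t_l^\bullet$ are continuous. If $\chi\le1$, the Lipschitz constant satisfies $\operatorname{Lip}(J_\delta-\hat J)=O(\chi)$.

The ripple has height $a$ and wavelength $\delta$, so its slope is $\chi$.

### 5.2 The Sharp Threshold

**Definition 2.** Write $T=(T_1,\dots,T_K)$. An interior point $u^*\in U$ is a **nondegenerate fixed-timing optimum** if:

- $DT(u^*)$ has rank $K$, and $u^*$ is a strict local minimizer of $J$ on $\{T=T(u^*)\}$, with Lagrange multiplier $\nu$;
- for every $k$, $A_k:=\partial_k(J+\nu\cdot T)\ne0$ and $|w_k^+|\ne w_k^-$.

Such a point is stationary for $J$ only if $\nu=0$.

**Theorem 2.** Under Assumption 2, let $\tau\to0$ and $\delta/\tau\to0$. Then $J_\delta\to J$ uniformly, and the following hold.

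(a) If $\chi\le1$, then

$$\operatorname{Lip}(J_\delta-J)=O\!\left(\tau+\frac\delta\tau+\frac{\delta^p}{\tau^{p+1}}\right).$$

In particular, if $\chi\to0$, every limit of approximately Clarke-stationary points of $J_\delta$ on $U$, with tolerances tending to zero, is stationary for $J$.

(b) If a nondegenerate fixed-timing optimum exists, then $\operatorname{Lip}(J_\delta-J)\to0$ only if $\chi\to0$.

(c) If $\chi\to\infty$, every nondegenerate fixed-timing optimum is a limit of local minimizers of $J_\delta$. If one exists, $J_\delta$ eventually has at least $c\,\delta^{-K}$ local minimizers, for some $c>0$.

**Corollary 2.** Suppose in addition that $\dim U=K$, and that $DT$ is invertible and $|w_k^+|\ne w_k^-$ throughout $U$. If $\chi\to\infty$, then for almost every linear perturbation of $O$, every point of $U$ is a limit of local minimizers.

### 5.3 Barrier Specialization

The barrier of [1] equals $(d-\epsilon)^4/d^5$ at clearance $d\le\epsilon$. Measure the gap $h=d-\epsilon$ from its outer edge, which we hold fixed. With $\tau=\epsilon^{5/4}$, the force has the form (3) with

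$$p=3,\qquad \psi(y)=\frac{4+\epsilon^{1/4}y}{(1-\epsilon^{1/4}y)^6},\qquad \chi=\frac{\delta^3}{\epsilon^5}.$$

With fixed friction smoothing, Theorem 2 gives the first two rows of Table 1. The choice $\epsilon=\delta^{2/5}$ gives gradient error $O(\sqrt\delta)$.

The condition $|w^+|\ne w^-$ holds for every planar impact with $W_{nt}\ne0$ whose slip changes. Indeed, the slip solves a scalar autonomous equation in $P$, and the smoothed friction force is strictly monotone in the slip. Hence $w(X(P))$ is strictly convex or strictly concave. Its mean is zero, so $w^-+w^+\ne0$.

If $\rho\to\infty$, bounded impulses $\rho\varphi(y)$ force the penetration $\tau y$ to be $o(\delta)$. With vanishing friction smoothing, (2) then holds. This gives the last row.

The minimizers constructed here are exact local minimizers of the discrete program, so tightening a solver's tolerance cannot exclude them.

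## 6. Conclusion and Future Work

On a fixed grid, approaching rigid contact too quickly removes the optimizer's control over contact timing. For nondegenerate bouncing motions, the rule $\delta=o(\tau^{1+1/p})$ is exactly what restores correct gradients. A smoother onset of force relaxes this rule, while a higher-order integrator does not.

The results leave several cases open:

(a) Theorem 1 gives no conclusion for insensitive impacts, such as frictionless ones.

(b) Theorem 2 excludes grazing, simultaneous impacts and sustained stiff contact. We have not analyzed the transition $\delta\asymp\tau$.

(c) Both theorems concern uniform grids whose step lengths are not decision variables.

(d) The count $c\,\delta^{-K}$ shows that discretization can itself create a combinatorial landscape. It does not prove the iteration lower bound conjectured in [1].

## Appendix A. Proofs for Grid Phase

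### Proof of Lemma 1

(a) Choose $\sigma$ so that the other gaps stay positive on $[T-\sigma,T+\sigma]$. A node with $h\ge\delta$ carries no normal impulse. Hence every step starting from $h\ge\Lambda\delta$ is free of contact impulses and has bounded acceleration.

On $[T-\sigma,T-\sigma/2]$ both the discrete path and $\theta^*$ have bounded acceleration. They are $r$-close, so their velocities there differ by $O(\sqrt r)+o(1)$. As long as the discrete motion remains free in the window, its velocity is therefore within $O(\sigma+\sqrt r)+o(1)$ of $v^-$. Its gap then decreases at rate at least $w/2$.

The gap at time $T$ is $O(r)$, so the level $\Lambda\delta$ is crossed within the window. The crossing is strictly monotone, which gives continuity of $T_\delta$.

The same rate bound passes to a limit $\theta$ and shows that $t_\times\to T(\theta)$. At the earlier of $T$ and $T(\theta)$, one motion has zero gap and the other has gap $O(\|\theta-\theta^*\|)$. The rate bound gives the last claim.

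(b) Relabel the nodes so that $(t_1-T_\delta)/\delta\to s$. The time $t_\times$ lies a bounded number of steps from $t_0$, and the velocity there tends to $v^-$. Pass to a subsequence along which $h(\theta_i)/\delta$, $Gv_i$, $\lambda_i$ and $q_i$ converge for every fixed $i$. The limits obey the recursion (4).

Free flight gives $g_i=(1-s-i)w$, which is positive for $i\le0$. By the no-jamming condition, a first nonzero normal impulse increases the gap. Complementarity therefore excludes it for $i\le0$, and the initial conditions of (4) hold.

It remains to control later impulses. Put $d_i=(h(\theta_i)-h(\theta_{i-1}))/\delta$. In a sufficiently short window, (1) and the no-jamming condition give constants $\alpha>\alpha'>0$ with

$$d_i-d_{i-1}\ge\alpha\lambda_i-\alpha'\lambda_{i-\ell}-O(\delta).$$

If $\lambda_i>0$, then (2) gives $d_i\le2\eta$. Fix $m\ge0$, and sum from $m+1$ to the last loaded node before a time $T+\sigma'$. This yields

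$$(\alpha-\alpha')\sum_{i>m,\ t_i\le T+\sigma'}\lambda_i\le\max(-d_m,0)+\alpha'\lambda_m+O(\sigma')+o(1).\tag{8}$$

Taking $m=0$ shows that the limiting impulses are summable. Thus $z_i$ has a limit $z_\infty$, and $g_i\ge0$ forces $z_\infty^n\ge0$.

The right side of (8) now tends to zero as $\delta\to0$, then $\sigma'\to0$, then $m\to\infty$. In this limit all velocities on $[t_m,T+\sigma']$ approach

$$v^-+M^{-1}G^T\sum_i(\lambda_i,q_i).$$

This vector is therefore the right derivative $v^+$ of $\theta^*$, and $Gv^+=z_\infty$. ∎

### Proof of Lemma 2

(a) For $\ell=0$, every loaded step increases $z^n$. For $0<s<1$, the first step must give $g_1=0$ and $z_1^n=-(1-s)w$. The second must give $g_2=0$ and $z_2^n=0$. No later step can be loaded. For $s=0$, only the second step is loaded.

Suppose $z_+=Gv^+$ is an outcome for every phase, and let $e=z_+^t/\|z_+^t\|$. The total impulse $W^{-1}(z_+-z_0)$ is the same for all phases. Phase zero shows that it equals $\bar\lambda(1,-\mu e)$ with $\bar\lambda>0$.

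For $0<s<1$ we then have

$$\lambda_1+\lambda_2=\bar\lambda,\qquad q_1+q_2=-\mu\bar\lambda e,\qquad \|q_i\|\le\mu\lambda_i.$$

Equality in the triangle inequality forces $q_1=-\mu\lambda_1e$. So $z_1$ lies on the segment from $z_0$ to $z_+$, and its normal component gives $z_1=(1-s)z_0+sz_+$.

The friction law requires $z_1^t\in\mathbb R_+e$. Letting $s\to0$ gives $z_0^t\in\mathbb R_+e$, contrary to the hypothesis. This argument also proves the test stated after the lemma, because $z_+^t-z_0^t=\bar\lambda(W_{tn}-\mu W_{tt}e)$.

(b) For $\ell=1$, step $i$ minimizes the strictly convex function

$$\tfrac12\|z-z_{i-1}\|_{W^{-1}}^2+\mu\lambda_{i-1}\|z^t\|\quad\text{subject to }z^n\ge-g_{i-1}.$$

Each step is thus unique and continuous in $s\in[0,1]$, where we now include $s=1$. In all cases $g_1=0$.

Let $j(s)$ be the first index $j\ge2$ with $\lambda_j=0$. If there is none, all $g_i$ with $i\ge1$ vanish, and the outcome has zero normal velocity. Otherwise $g_{j-1}=0$ and $z_j^n=g_j\ge0$. Free motion then solves every later step, so the outcome is $z_j$.

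Suppose every phase rebounds. Then $j(s)$ is finite and $g_{j(s)}>0$ for all $s$. The conditions $\lambda_2,\dots,\lambda_{j-1}>0$ and $g_j>0$ are open, so $j$ is constant on $[0,1]$. But the solution for $s=0$ is the solution for $s=1$ delayed by one step, which gives $j(0)=j(1)+1$.

Hence some phase does not rebound. If another phase does, no vector is an outcome for both. ∎

### Proof of Theorem 1

Choose $r$ so small that strict optimality and Lemma 1 hold within distance $r$ of $\theta^*$. For each $k$, choose a phase $s_k$ that is incompatible with the outgoing velocity at $T_k$.

Take $\tilde Z_\delta\in X_\delta$ converging to $\theta^*$ with costs tending to $J_0(\theta^*)$. Let $I_k^\delta$ be a closed interval of length $\delta$ that contains the $k$th touchdown time of $\tilde Z_\delta$ and whose endpoints have phase $s_k$.

Define the **cell** as the set of $Z\in X_\delta$ within distance $r$ of $\theta^*$ whose touchdown times lie in these intervals. Its **rim** consists of the points at distance exactly $r$, or with some touchdown time at an endpoint. Both sets are compact. The cell without its rim is open in $X_\delta$.

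Consider any subsequence of cell points with $\limsup J_\delta\le J_0(\theta^*)$. By the Arzelà–Ascoli theorem, their paths have limit points. Each limit point has the same touchdown times as $\theta^*$ and no greater limit cost. By strictness it equals $\theta^*$.

Such a subsequence cannot lie on the rim. Its distance from $\theta^*$ tends to zero, so some fixed impact would have phase $s_k$ infinitely often. That contradicts Lemma 1(b).

Consequently there is $\Delta>0$ such that $J_\delta\ge J_0(\theta^*)+2\Delta$ on the rim for all small $\delta$.

Let $Z_\delta$ minimize $J_\delta$ over the cell. Its cost is at most that of $\tilde Z_\delta$, so the argument above gives (a). It lies off the rim and is therefore a local minimizer on $X_\delta$. A curve as in (b) cannot reach the rim, so its touchdown times stay in the interiors of the $I_k^\delta$. ∎

### Proof of Corollary 1

By Lemma 1(a), the vector of closure times is continuous on the compact set of limit motions. Fix a value of this vector. The perturbed limit cost $J_0+\xi$ attains its minimum on the corresponding compact fiber.

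With the other coefficients fixed, the minimum value is a concave function of $\gamma_m$. Every minimizer $\theta$ supplies the supergradient $2^{-m}\langle\theta,e_m\rangle$. A concave function is differentiable almost everywhere. Hence, almost surely, all minimizers share all their coefficients, and the minimizer is unique.

Almost surely this holds simultaneously for a countable dense set of attained timings. Theorem 1 applies to each of them, and a diagonal argument covers the rest. ∎

## Appendix B. Proofs for Ripple Expansion

### Contact coordinates and modified flows

Near a bounce only one contact acts. Let $h_l$ be the gap at stage $l$ of a step, let $c_l$ be its node, and let $N_l=\rho\varphi(-h_l/\tau)$. Treat $N$ temporarily as a free parameter. By the implicit function theorem, the step is smooth in $(x,\delta,N)$ near $\delta=0$, $N=0$, and

$$\begin{aligned}x_{\rm new}&=x+\delta f_0+\textstyle\sum_lN_lb^l+O((\delta+|N|)^2),\\ h_l&=h-\delta\,\big(c_lw+O(\delta+|N|)\big),\\ h(x_{\rm new})&=h-\delta\,\big(w+O(\delta+|N|)\big),\end{aligned}\tag{9}$$

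with smooth remainders and $\sum_lb^l=b$. For a Runge–Kutta method, $b^l$ is $b$ times the $l$th weight. For the scheme of [1], the normal part of $b$ has node $1$ and the friction part has node $0$.

Append $y=-h/\tau$ as an independent coordinate. Update it, and compute its stage values $y_l$, using the increments in (9). Substitute $\delta=\rho\tau$ and $N_l=\rho\varphi(y_l)$. For small $\rho$ these equations determine the step by contraction.

Replacing $\varphi$ at each stage by either $0$ or $y^p\psi(y)$ gives finitely many maps. Each is smooth in $(y,x,\rho,\tau)$ and equals the identity at $\rho=0$. Call the all-off map $F^0$ and the all-on map $F^1$.

We use the following standard fact [19, Chapter IX]. Given a smooth family of maps equal to the identity at $\rho=0$, and any $m$, there is a vector field, polynomial in $\rho$, whose time-$\rho$ flow differs from the map by $\rho^{m+1}$ times a smooth function. The construction is smooth in parameters. By Gronwall's inequality, the error over $O(1/\rho)$ steps in a compact region is $O(\rho^m)$ in $C^1$.

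Take $m=p+2$. Let $\Phi^1$ be the resulting modified flow for $F^1$. Let $f_\delta$ be the modified field of the contact-free step in physical time, and let $\Phi^0$ be the flow of

$$(y',x')=(-Dh\,f_\delta,\ \tau f_\delta).$$

The flow $\Phi^0$ matches $F^0$ to the same order and preserves $y+h/\tau$. Both flows advance the clock component exactly.

Let $\beta=B_{p+1}/(p+1)$, where $B_{p+1}$ is the Bernoulli polynomial, so that $\beta(\kappa+1)-\beta(\kappa)=\kappa^p$. Let $\tilde\beta$ be the continuous periodic extension of $\beta|_{[0,1]}$. Define $\pi$ by

$$\pi(s)\,b=\sum_l\big[\tilde\beta(s+c_l)-\beta(c_l)\big]\,b^l.$$

For the scheme of [1], this gives $\pi=\tilde\beta-\beta(0)$. For a Runge–Kutta method, $\pi$ is the weighted sum of the brackets. The $p$th derivative of $\tilde\beta$ jumps exactly at the integers. Since the weights sum to one, some node modulo 1 has nonzero total weight. So $\pi$ is not constant.

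**Lemma 4 (crossing).** Let $\zeta=(0,x)$ with $w=w(x)\ne0$, and let $s\in[-\frac12,\frac32]$. Set $(\Phi^-,\Phi^+)=(\Phi^0,\Phi^1)$ if $w>0$, and reverse the pair if $w<0$. Three steps of the integrator send $\Phi^-_{(s-2)\rho}(\zeta)$ to

$$\Phi^+_{(s+1)\rho}(\zeta)+aE(\zeta,s),\qquad E=-\operatorname{sign}(w)\,\psi(0)w^p\pi(s)\,(0,b)+O(\rho).$$

On compact sets, $E$ is Lipschitz uniformly in small $\rho$ and $\tau$.

*Proof.* Consider a step that starts at a bounded offset of $\kappa$ steps from $\zeta$. Its stage values are $y_l=\rho w(\kappa+c_l)+O(\rho^2)$. By (9), switching stage $l$ on changes the step by

$$a\,\psi(0)w^p(\kappa+c_l)^p\,(0,b^l)+O(a\rho).\tag{10}$$

Put $\Gamma(\kappa)=\Phi^1_{\kappa\rho}(\zeta)-\Phi^0_{\kappa\rho}(\zeta)$. Then $\Gamma(\kappa+1)$ equals $(I+O(\rho))\Gamma(\kappa)$ plus the sum of (10) over $l$.

The Taylor coefficients of $\Gamma$ in $\rho$ are polynomials in $\kappa$ that vanish at $0$. A periodic polynomial is constant, so by induction all coefficients of order at most $p$ vanish. The difference equation at order $p+1$ gives

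$$\Gamma(\kappa)=a\,\psi(0)w^p\sum_l\big[\beta(\kappa+c_l)-\beta(c_l)\big](0,b^l)+O(a\rho).\tag{11}$$

If $w>0$, the stages with positive offsets are loaded. Misclassifying a stage whose offset is $O(\rho)$ costs only $O(a\rho)$. Over the three steps, the $p$th powers of the positive offsets of stage $l$ telescope to

$$\beta(s+1+c_l)-\tilde\beta(s+c_l).$$

Subtracting (11) at $\kappa=s+1$ gives the formula for $E$.

If $w<0$, start from (11) at $\kappa=s-2$ and add the stages with negative offsets. Their $p$th powers sum to $\tilde\beta(s+c_l)-\beta(s-2+c_l)$, which gives the opposite sign.

Finally, for any fixed on/off pattern, the difference from $\Phi^+_{(s+1)\rho}(\zeta)$ is smooth and $O(\rho^{p+1})$. Its quotient by $a$ is therefore smooth. The function $E$ is a continuous selection from finitely many such quotients, so it is Lipschitz. ∎

### Proof of Lemma 3

**Step 1: the smooth comparison.** At $\rho=\tau=0$, the flow $\Phi^1$ solves

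$$y'=w(x),\qquad x'=y^p\psi(y)\,b(x).$$

Starting from $(0,x^-)$, it satisfies $x=X(P)$, where $P'=\varphi(y)$ and $\int_0^y\varphi=\int_0^Pw(X)$. By Assumption 2 it stays in $y>0$ and returns transversally to $y=0$, in finite time, at $S(x^-)$.

Consider the successive sections given by the initial time, each entry $h=0$, each exit $y=0$, and the final time. Let $\Pi_j$ follow the appropriate modified flow from a neighborhood of section $j$ to the next section, adding or dropping $y$ as needed. By transversality, $\Pi_j$ is smooth in the state and in $(\rho,\tau)$. At $\rho=\tau=0$ it is the rigid flight map or the bounce map.

Define $\hat\zeta_{j+1}=\Pi_j(\hat\zeta_j)$, starting from the initial state. These points supply $\hat J$ and $\hat T_l^\bullet$, with $C^2$ errors $O(\tau+\rho)$. The estimates are uniform over the allowed $\psi$, because $S$ does not depend on $\psi$. Let $D_k$ be the travel time of $\Phi^1$ during bounce $k$.

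**Step 2: an exact recursion.** Fix $u_0$. At each crossing, select a discrete node between one and two steps before it. Follow the incoming modified flow from that node to the section, and call the point reached $\zeta_j$. The node then has offset $s_j-2$, where

$$s_j=\frac{\text{a grid time}-t(\zeta_j)}{\delta}.$$

For $u$ near $u_0$, we keep the same node indices and have $s_j\in[-\frac12,\frac32]$.

Lemma 4 describes the next three steps. Between these blocks of three, every stage lies at least about half a step from a crossing. Transversality then fixes the sign of its gap, so the integrator uses only $F^0$ or only $F^1$. It follows the modified flow with $C^1$ error $O(\rho^{p+2})$.

The map $\Pi_j$ is constant along that flow. Hence

$$\zeta_{j+1}=\Pi_j(\zeta_j)+aR_j(\zeta_j,s_j),\qquad R_j=D\Pi_j(\zeta_j)\,E(\zeta_j,s_j)+O(\rho),\tag{12}$$

with $R_j$ uniformly bounded and Lipschitz. For the initial flight, set $E=0$. Induction over the finitely many sections gives $\zeta_j-\hat\zeta_j=O(a)$. This also keeps the trajectory in the neighborhoods where the construction is valid.

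**Step 3: the leading term.** Start a bounce from $X(\iota)$ instead of $X(0)$. Differentiating $\int_\iota^{P^*}w(X)=0$ at $\iota=0$ gives

$$DS(x^-)\,b(x^-)=\frac{w^-}{w^+}\,b(S(x^-)).$$

The entry and exit terms of Lemma 4 therefore combine into a displacement $a\,r_kb+o(a)$ just after bounce $k$.

The interpolated discrete gap crosses zero strictly monotonically, at time $t(\zeta_j)+O(\rho\delta)$. So the crossing times are continuous, and their phases equal $s_j+O(\rho)$ modulo 1. Linearizing (12) now gives (5) and (6).

The time between the entry and exit sections is $\tau(D_k+O(a))$. Since $\tau a=\delta\rho^p$, this proves (7).

**Step 4: the Lipschitz bound.** Locally in $u$, we have $\operatorname{Lip}(s_j)\le\operatorname{Lip}(\zeta_j)/\delta$. If $\chi\le1$, then (12) shows inductively that $\operatorname{Lip}(\zeta_j)=O(1)$. The $\Pi_j$ are bounded in $C^2$, so

$$\operatorname{Lip}(\zeta_{j+1}-\hat\zeta_{j+1})=O\big(\operatorname{Lip}(\zeta_j-\hat\zeta_j)+a+\chi\big).$$

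Thus $J_\delta-\hat J$ has local Lipschitz constant $O(\chi)$, uniformly in $u_0$. Convexity of $U$ makes the bound global. ∎

### Proof of Theorem 2

Uniform convergence and the estimate in (a) follow directly from Lemma 3. Assumption 2 is open, so they hold on a slightly larger ball. Every Clarke subgradient of $J_\delta$ lies within $\operatorname{Lip}(J_\delta-J)$ of $\nabla J$, which proves the rest of (a).

Now fix a nondegenerate fixed-timing optimum $u^*$.

**Step 1: dominant phases.** At bounce $k$, select the entry if $w_k^->|w_k^+|$, and the exit otherwise. Let $\mathbf t(u)$ be the vector of selected times, and $\hat T(u)$ its smooth counterpart. Write $s_k$ for the selected phase and $s_k'$ for the other one. As $u\to u^*$,

$$A_kr_k=\omega_k(s_k)+\tilde\omega_k(s_k')+o(1),\qquad \operatorname{osc}\omega_k>\operatorname{osc}\tilde\omega_k.\tag{13}$$

Here $\omega_k$ and $\tilde\omega_k$ are fixed multiples of $\pi$, and osc denotes the maximum minus the minimum.

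**Step 2: steering the times.** Through each $u_0$ near $u^*$, the map $\hat T$ has a local right inverse $\Omega$, with uniform domain radius and Lipschitz constant. By (6), $\|\mathbf t-\hat T\|=O(a+\delta)$. Given a target $\Theta'$ near $\hat T(u_0)$, the continuous map

$$\Theta\mapsto\Theta'-(\mathbf t-\hat T)(\Omega(\Theta))$$

sends a ball of radius $O(a+\delta)$ around $\Theta'$ into itself. Brouwer's theorem therefore gives $u'$ with

$$\mathbf t(u')=\Theta',\qquad \|u'-u_0\|=O\big(\|\Theta'-\mathbf t(u_0)\|+a+\delta\big).\tag{14}$$

Suppose one selected time is changed by at most $\delta$ and the others are held fixed. By (7), each difference $s_l'-s_l$ changes, modulo 1, by

$$O\big((a+\delta)/\rho\big)+o(1)=o(1).$$

So $r_l$ changes by $o(1)$ at every bounce whose selected time is held fixed.

**Step 3: proof of (b).** Use (14) to choose two points within $O(a+\delta)$ of $u^*$. Give them the same first $K-1$ selected times, and let their last phases maximize and minimize $\omega_K$.

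No impact time depends on a displacement after the last bounce, so $\partial_KJ=A_K$ at $u^*$. By (5) and (13), the values of $J_\delta-\hat J$ at the two points differ by at least $c\,a$. Therefore

$$\operatorname{Lip}(J_\delta-J)\ge c'\frac{\chi}{1+\chi}-O(\tau+\rho),$$

which proves (b).

**Step 4: proof of (c).** Here $\delta=o(a)$. Let $B$ be a small closed ball around $u^*$ on which $u^*$ is the unique minimizer of $J$ with its timing.

Take any intervals $I_k^\delta$ of length $\delta$ that converge to $T_k(u^*)$ and whose endpoints have a phase maximizing $\omega_k$. Consider the compact cell

$$\{u\in B:\ \mathbf t(u)\in I_1^\delta\times\dots\times I_K^\delta\}.$$

By (14), it contains points converging to $u^*$. Let $u_\delta$ minimize $J_\delta$ over it. Uniform convergence and strict optimality give $u_\delta\to u^*$.

Suppose the $k$th selected time of $u_\delta$ is an endpoint of $I_k^\delta$. Use (14) to move it within the interval to a phase minimizing $\omega_k$, holding the other selected times fixed. The new point $u'$ lies in the cell, and $\|u'-u_\delta\|=O(a)$.

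By (5) and (6), at both points

$$J_\delta+\nu\cdot\mathbf t=\hat J+\nu\cdot\hat T+a\sum_lA_lr_l+o(a).$$

The gradient of $\hat J+\nu\cdot\hat T$ tends to zero on the segment between them, so that term changes by $o(a)$. The term $\nu\cdot\mathbf t$ changes by $O(\delta)=o(a)$. Step 2 and (13) now give

$$J_\delta(u')-J_\delta(u_\delta)\le-a\,(\operatorname{osc}\omega_k-\operatorname{osc}\tilde\omega_k)+o(a)<0,$$

a contradiction. Hence $u_\delta$ is interior to its cell and is a local minimizer.

This argument applies to every sequence of cells approaching $T(u^*)$, along any subsequence. It follows that, eventually, all cells in some fixed neighborhood of $T(u^*)$ contain an interior local minimizer. Otherwise we could select failing cells that approach $T(u^*)$. That neighborhood contains at least $c\,\delta^{-K}$ cells with disjoint interiors. ∎

### Proof of Corollary 2

The fibers of $T$ are locally single points, so every interior $u$ is strictly optimal for its own timing. Substituting $\nu=-(DT)^{-T}\nabla J$ gives

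$$A_k=\nabla O\cdot V_k,\qquad V_k=\partial_kx(H)-D_ux(H)\,(DT)^{-1}\partial_kT.$$

If $\partial_kT\ne0$, the $u$-component of $V_k$ is nonzero. Otherwise $V_k=\partial_kx(H)$. This is also nonzero, because $b\ne0$ along a bounce and the maps between transversal sections are local diffeomorphisms.

So for each $u$, almost every linear perturbation of $O$ makes all the $A_k$ nonzero. By Fubini's theorem, almost every perturbation makes almost every $u$ a nondegenerate fixed-timing optimum. Theorem 2(c) applies at these points, and a diagonal argument extends the conclusion to all of $U$. ∎
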